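\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\def\hf{\hat f}\def\ha{\hat a}\def\hl{\hat\lambda}\def\bl{\bar\lambda}
\def\cL{\mathcal L}\def\cC{\mathcal C}\def\cF{\mathcal F}\def\cJ{\mathcal J}
\def\sT{{\mathsf T}}\def\sP{{\mathsf P}}\def\normal{{\sf N}}\def\tr{{\rm tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The exact finite width error of minimum complexity interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Celentano, Misiakiewicz and Montanari proved that, for $p>1$, the minimum $\cF_p$ norm interpolator of $n$ data points is well approximated by a model with $N$ random features. Their upper bound on the error typically vanishes only for $N\gg n^2$, and its exponent diverges as $p\to1$.

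We determine this error to leading order. When $N/n$ is a constant larger than one, the finite width model is described by the infinite width problem with one additional conic constraint. The solution of that problem gives the bias and the variance of the predictor, for all the penalties covered by the earlier theorem. When the features carry Gaussian noise, the same formula holds for $p=1$. For $1<p\le2$ we also find the exact constant as $N/n\to\infty$, and show that $N/n\to\infty$ is necessary and sufficient for convergence. The features need not be asymptotically Gaussian. We verify our assumptions for Lipschitz activations in every polynomial scaling of sample size and dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: Interpolation beyond the kernel norm}

Let $\phi(x;w)$ be a featurization map with a random weight $w\sim\mu$, and let $\rho:\R\to\R$ be a convex penalty. Given data $(x_i,y_i)_{i\le n}$, put $\phi_n(w)=(\phi(x_i;w))_{i\le n}$. The minimum complexity interpolator is $\hf=\E[\ha(w)\phi(\cdot\,;w)]$, where $\ha$ solves
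\begin{equation}\label{eq:inf}
\text{minimize}\quad \E\rho(a(w))\qquad\text{subj. to}\quad \E[a(w)\phi_n(w)]=y .
\end{equation}
For $\rho(x)=|x|^p/p$ this minimizes the $\cF_p$ norm. The case $p=2$ is kernel interpolation, and $p=1$ corresponds to convex neural networks \cite{Bach}. To obtain a finite problem, one draws independent weights $w_1,\dots,w_N$ and uses $\hf_N=N^{-1}\sum_j\ha_{N,j}\phi(\cdot\,;w_j)$, where $\ha_N$ solves
\begin{equation}\label{eq:fin}
\text{minimize}\quad \frac1N\sum_{j\le N}\rho(a_j)\qquad\text{subj. to}\quad \frac1N\sum_{j\le N}a_j\phi_n(w_j)=y .
\end{equation}

Let $K_n=\E[\phi_n\phi_n^\sT]$, and let $\P$ be the distribution of a test point. For $1<p\le2$ and $Q=p/(p-1)$, the main theorem of Celentano, Misiakiewicz and Montanari \cite[Theorem 1]{CMM} gives
\begin{equation}\label{eq:CMM}
\|\hf_N-\hf\|_{L^2(\P)}\le C\Big(\sqrt{\frac{n\log N}{N}}\vee\frac{(n\log N)^{Q/2}}{N}\Big)\|K_n^{-1/2}y\|
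\end{equation}
under sub-Gaussian, Lipschitz and small ball conditions on the features. Typically $\|K_n^{-1/2}y\|\asymp\sqrt n$, and the bound is then small only for $N\gg(n\log n)^{2\vee(Q+1)/2}$. Those authors point out that this is not optimal, and that their guarantee does not reach $p=1$.

\subsection{The error of the random features approximation}

We compute the left-hand side of \eqref{eq:CMM}. Put $\alpha=n/N$, and let $G\sim\normal(0,1)$ be independent of $w$. Define the \emph{effective problem}, over square integrable functions $a=a(w,G)$, by
\begin{equation}\label{eq:eff}
\text{minimize}\quad\E\rho(a)\qquad\text{subj. to}\quad\E[a\phi_n]=y,\qquad \E[aG]\ge\sqrt\alpha\,(\E a^2)^{1/2}.
\end{equation}
It is convex, and for $\alpha=0$ it reduces to \eqref{eq:inf}. Let $a_\alpha$ be its solution and $f_\alpha=\E[a_\alpha\phi(\cdot\,;w)]$. Let $v_n$ be the posterior variance of the Gaussian process associated with $\phi$, given its values at the $x_i$, averaged over the test point. For $\alpha$ bounded away from $0$ and $1$ we prove that, to leading order,
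\begin{equation}\label{eq:informal}
\|\hf_N-\hf\|_{L^2(\P)}^2\approx\|f_\alpha-\hf\|^2_{L^2(\P)}+\frac{v_n}{N}\,\E a_\alpha^2 .
\end{equation}
Any deterministic function can replace $\hf$ here, so the formula also gives the test error. In that form it extends to $p=1$ for noisy features. For $\alpha\to0$ and $1<p\le2$, we show that the squared error is asymptotic to $v_n\E\ha^2/N$.

\subsection{Leave-one-out analysis of the dual}

As in \cite{CMM}, we work with the dual of \eqref{eq:fin}. When $N\asymp n$, its solution does not concentrate, and uniform convergence is of no use. We instead smooth the penalty and remove one feature at a time. This shows that the fluctuation of the dual solution, seen along a new feature vector, is an independent Gaussian variable. It is the variable $G$ in \eqref{eq:eff}. We then remove the smoothing by a stability argument for the primal problem. For $p=1$ the penalty has no curvature, and stability comes from the conic constraint.

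Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states the general results, Section \ref{sec:F1} treats $p=1$, and Section \ref{sec:ex} checks the assumptions for non-linear random features. Section \ref{sec:proof} proves the main theorem. The appendices contain the remaining proofs.

\section{Related work}\label{sec:related}

Random features were introduced to approximate kernel methods \cite{RR}, and the case $p=2$ is well understood. Under hypercontractivity, width $n^{1+\eps}$ suffices to match the kernel method \cite{MMM}. Sharp risk formulas appear in \cite{MM,DLM}. For Gaussian features, Jacot et al.\ \cite{Jacot} showed that the mean predictor is the kernel interpolator, and related the variance to the posterior covariance. These works use the closed form of the estimator.

Other penalties have been analyzed when $n$, $N$ and the input dimension $d$ are all proportional, through equivalence with a Gaussian model \cite{HL,LS,Bosch}. That equivalence can fail when $n\asymp d^2$ \cite{Wen}. Chen, Long and Wu \cite{CLW} bound the error of learning an $\cF_p$ function with random features, without the overparametrization required in \cite{CMM}. They measure the distance to a target of controlled norm, whereas we compare two interpolators of arbitrary fixed labels.

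Our leave-one-out expansion follows the method of El Karoui \cite{EK}. In regularized empirical risk minimization, the description of a score as a non-Gaussian mean part plus an independent Gaussian was proposed by Yaakoubi et al.\ \cite{YLTL}. Louart \cite{Louart} proves a related central limit theorem, and Zhang et al.\ \cite{ZLTL} give a surrogate for general convex regularizers. Lemma \ref{lem:clt} below is a statement of this kind, and we do not claim that description as new. Our problem also requires exact interpolation, non-smooth penalties, and the fluctuation of a predictor that depends on the features away from the data. For Gaussian features, the cone in \eqref{eq:eff} is the one produced by Gordon's comparison inequality \cite{Gordon,TOH}. The use of that inequality on non-convex sets to locate near-minimizers is borrowed from \cite{TOH,Miolane}.

\section{Exact distance to the infinite width limit}\label{sec:main}

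\subsection{Setting and effective problem}

We allow randomized features, as in \cite{CMM}, and include the extra randomness in $w$. Predictions use the averaged feature $\bar\phi=\bar\phi(\cdot\,;w)\in L^2(\P)$ in place of $\phi(\cdot\,;w)$. The data are fixed and $K_n$ is invertible. We write $\|\cdot\|$ for Hilbert and operator norms, including the norm of $L^2(\P)$, and $\|X\|_k=(\E|X|^k)^{1/k}$ for a random variable. Define
\[
\psi=K_n^{-1/2}\phi_n,\qquad b=K_n^{-1/2}y,\qquad \phi^\perp=\bar\phi-\E[\bar\phi\,\psi^\sT]\psi,\qquad v_n=\E\|\phi^\perp\|^2 .
\]
Thus $\psi$ is isotropic and $\E[\phi^\perp\psi^\sT]=0$. Unless stated otherwise we assume $\|b\|=1$. This is achieved by replacing $y$ with $y/\|b\|$ and $\rho$ with a multiple of $\rho(\|b\|\,\cdot)$.

All objects may depend on $n$, and $n\to\infty$. Positive constants $c,C,C_k$ do not depend on $n$ and may change from line to line. For a scale $\theta>0$, put $\chi=\phi^\perp/\theta$ and $\xi=(\psi,\chi)\in\R^n\oplus L^2(\P)$. In our example $\theta=n^{-1/2}$ and $v_n\asymp1$.

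\begin{description}
\item[MOM] \emph{(Moments)} $\E\|\xi\|^2\le Cn$, and $\|\<v,\xi\>\|_k\le C_k\|v\|$ for all $v$ and $k$.
\item[QUAD] \emph{(Quadratic forms)} $\|\<\xi,A\xi\>-\E\<\xi,A\xi\>\|_k\le C_kn^{1-c}\|A\|$ for all operators $A$ and all $k$.
\item[GROW] \emph{(Growth)} $\rho$ is convex, $\rho\ge\rho(0)=0$, and $c|x|-C\le\rho(x)\le C(1+|x|)^C$.
\item[STRICT] \emph{(Strict convexity)} For each $\eps>0$ there is $c(\eps)>0$ such that $\rho(x)+\rho(x')-2\rho(\frac{x+x'}2)\ge c(\eps)$ whenever $|x|,|x'|\le1/\eps$ and $|x-x'|\ge\eps$.
\end{description}
We also refer to two conditions of \cite{CMM}, always with fixed constants $\tau,\eta$.
\begin{description}
\item[FEAT1] The vector $\psi$ and each $\bar\phi(x;w)$, $x\in{\rm supp}\,\P$, are $\tau^2$-sub-Gaussian.
\item[FEAT3] $\Pr(|\<v,\psi\>|\ge\eta,\ |\<v',\psi\>|\ge\eta)\ge c$ for all unit vectors $v,v'$.
\end{description}

\begin{remark}
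Condition PEN of \cite{CMM} implies GROW and STRICT. Indeed, normalize $\rho$ so that $\rho(0)=0$ and $s=(\rho^*)'$ has $s(1)=1$. PEN then bounds $|s|$ above and below by powers, and bounds $s'$ by a fixed locally integrable function. Our conditions also allow $\rho(x)=|x|\log(1+|x|)$, which violates PEN. The penalty $|x|$ satisfies GROW only.
\end{remark}

Let $\cC_\alpha$ be the value of \eqref{eq:eff}. We call $\{a:\E[aG]\ge\sqrt\alpha\|a\|_2\}$ \emph{the cone}.

\begin{lemma}\label{lem:eff}
Assume MOM, GROW and $c\le\alpha\le1-c$. Then $\cC_\alpha\le C$, a minimizer $a_\alpha$ exists, and $(1-\alpha)^{-1}\le\|a_\alpha\|_2^2\le C$. Under STRICT it is unique and $\E[a_\alpha G]=\sqrt\alpha\|a_\alpha\|_2$.
\end{lemma}
\begin{proof}
The function $\<b,\psi\>+\sqrt{\alpha/(1-\alpha)}\,G$ is feasible and has bounded cost. For every $a$ and $A$ we have $\E[aG]\le A\|a\|_1+\|G1_{|G|>A}\|_2\|a\|_2$. Taking $A$ large gives
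\begin{equation}\label{eq:cone}
\E[aG]\ge\sqrt\alpha\|a\|_2-\delta\quad\Longrightarrow\quad\|a\|_2\le C(\|a\|_1+\delta)\qquad(\delta\ge0).
\end{equation}
So feasible points of bounded cost are bounded in $L^2$, and weak compactness gives a minimizer. Bessel's inequality gives $\|a_\alpha\|_2^2\ge1+\E[a_\alpha G]^2\ge1+\alpha\|a_\alpha\|_2^2$. Under STRICT, uniqueness is clear. If the conic constraint were slack, a small step toward $\E[a_\alpha|w]\ne a_\alpha$ would be feasible and would lower the cost.
\end{proof}

\subsection{General theorems}

Our main result concerns widths proportional to the sample size, where \eqref{eq:CMM} does not apply.

\begin{theorem}\label{thm:main}
Assume MOM, QUAD, GROW and $c\le\alpha\le1-c$. Problem \eqref{eq:fin} is feasible with probability tending to one, and:
\begin{itemize}
\item[(a)] Its value is $\cC_\alpha+o_P(1)$.
\item[(b)] If STRICT holds, then for every deterministic $h\in L^2(\P)$,
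\begin{equation}\label{eq:main}
\|\hf_N-f_\alpha\|^2=\frac{v_n}N\|a_\alpha\|_2^2+o_P(\theta^2),\qquad\<h,\hf_N-f_\alpha\>=o_P(\theta\|h\|).
\end{equation}
\end{itemize}
\end{theorem}

For $p$-norms we can drop the normalization of $b$.

\begin{corollary}\label{cor:p}
Assume MOM, QUAD and $c\le\alpha\le1-c$. For $\rho(x)=|x|^p/p$ with fixed $1<p<\infty$,
\[
\|\hf_N-\hf\|^2=\|f_\alpha-\hf\|^2+\frac{v_n}N\|a_\alpha\|_2^2+o_P(\theta^2\|b\|^2)\ \ge\ \Big(\frac{v_n}{N-n}-o_P(\theta^2)\Big)\|b\|^2 .
\]
The lower bound is attained for $p=2$.
\end{corollary}
\begin{proof}
Let $\|b\|=1$. Since $\|\ha\|_p\le\|\<b,\psi\>\|_p\le C$, the function $h=f_\alpha-\hf=\theta\,\E[(a_\alpha-\ha)\chi]$ has norm $O(\theta)$. Now use \eqref{eq:main} and Lemma \ref{lem:eff}. For $p=2$, the feasible point in the proof of that lemma is optimal, and $f_\alpha=\hf$.
\end{proof}

The next theorem covers all larger widths.

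\begin{theorem}\label{thm:wide}
Let $\rho(x)=|x|^p/p$ with fixed $1<p\le2$, and let $\alpha\to0$.
\begin{itemize}
\item[(a)] Under MOM and QUAD, $\|\hf_N-\hf\|=o_P(\theta)$.
\item[(b)] Under MOM, QUAD and FEAT3, $\displaystyle\|\hf_N-\hf\|^2=\frac{v_n}N\|\ha\|_2^2+o_P(\alpha\theta^2)$.
\item[(c)] Under FEAT1 and FEAT3 alone, $\|\hf_N-\hf\|=O_P(N^{-1/2}+\alpha^\kappa)$ for every $\kappa<\kappa_p$. Here $\kappa_2=1$, and $\kappa_p=1\wedge\frac{Q-1}2>\frac12$ for $p<2$.
\end{itemize}
\end{theorem}

\begin{remark}
The exact formulas use QUAD, which is not assumed in \cite{CMM}. On the other hand, Theorem \ref{thm:main} needs no sub-Gaussian, Lipschitz or small ball condition. Theorem \ref{thm:wide}(c) uses only hypotheses of \cite{CMM}, and its bound is of smaller order than \eqref{eq:CMM}. Our statements hold in probability. We do not recover the failure probability $N^{-cn}$ of \cite{CMM}, and we do not track $\tau,\eta$.
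\end{remark}

\section{Interpolation with the $\cF_1$ norm}\label{sec:F1}

For $p=1$, the infinite width problem is hard in the worst case \cite[Theorem 2]{CMM}. We can nevertheless identify what the finite width model computes. Theorem \ref{thm:main}(a) gives its $\ell_1$ norm. For the predictor we consider noisy features, as in \cite[Proposition 4]{CMM}.
\begin{description}
\item[NOISE] $\phi_n=\bar\phi_n+\nu z$, where $\nu\ge c$ and $z\sim\normal(0,I_n)$ is independent of $\bar\phi_n$. Moreover $\tr K_n\le Cn$ and $\|y\|\le C\|K_n^{-1/2}y\|$.
\end{description}

\begin{theorem}\label{thm:l1}
Let $\rho(x)=|x|$. Assume MOM, QUAD, NOISE and $c\le\alpha\le1-c$. Then \eqref{eq:main} holds for any minimizers $\ha_N$ and $a_\alpha$.
\end{theorem}

\section{Example: Non-linear random features}\label{sec:ex}

Let $\P$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, and draw the $x_i$ independently from $\P$. Take
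\[
\phi(x_i;w)=\sigma(\<g,x_i\>/\sqrt d)+\nu z_i,\qquad w=(g,z)\sim\normal(0,I_{d+n}).
\]
Here $\nu\ge0$ is fixed, and $\sigma$ is a fixed Lipschitz function that is not affine, such as the ReLU.

\begin{proposition}\label{prop:ex}
Let $d\le n\le d^\ell$ for a fixed integer $\ell$. With probability tending to one over the $x_i$, MOM and QUAD hold with $\theta=n^{-1/2}$, and $c\le v_n\le C$. If $\nu>0$, FEAT3 holds as well.
\end{proposition}

Condition on such covariates, and take any labels with $\|y\|\asymp\|K_n^{-1/2}y\|\asymp\sqrt n$. Our results then give the following.
\begin{itemize}
\item For $1<p<\infty$ and $c\le\alpha\le1-c$, both sides of \eqref{eq:informal} are of order one and they differ by $o_P(1)$. If $\nu>0$, Theorem \ref{thm:l1} covers $p=1$.
\item For $1<p\le2$ and $N\ge(1+c)n$, we have $\|\hf_N-\hf\|\to0$ in probability \emph{if and only if} $N/n\to\infty$.
\item For $1<p\le2$, $\nu>0$ and $N/n\to\infty$, we have $\|\hf_N-\hf\|^2=(1+o_P(1))v_n\|\ha\|_2^2/N\asymp n/N$.
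\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Write $\bar x=x/\sqrt d$ and $Z_i=\<g,\bar x_i\>$. Expand $\sigma=\sum_k\mu_kh_k$ in orthonormal Hermite polynomials. Infinitely many $\mu_k$ are nonzero. With high probability, the Gram matrix $O$ of the $\bar x_i$ satisfies $\|O\|\le Cn/d$ and $|O_{ij}|\le d^{-1/3}$ for $i\ne j$. Its entrywise powers then satisfy $\|O^{\circ k}-I\|\le1/2$ for $k>3\ell$.

Let $\sP_L$ be the projection onto polynomials in $g$ of degree at most $L$. For fixed $L\ge3\ell$, the second moment matrix of $(1-\sP_L)\phi_n$ is
\begin{equation}\label{eq:tail}
K_n^{>L}=\sum_{k>L}\mu_k^2O^{\circ k}+\nu^2I,\qquad c_LI\preceq K_n^{>L}\preceq CI .
\end{equation}
In particular $K_n\succeq cI$. Let $Ta=\E[a\bar\phi]$. Bounding the operator norm of $T(1-\sP_L)T^*$ by its Hilbert--Schmidt norm gives $\|T(1-\sP_L)\|^4\le C\,\E\<\bar x,\bar x'\>^{2L+2}\le C_Ld^{-L-1}$.

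\emph{Step 1. A sampling inequality.} We claim that, with high probability, for all $a\in L^2$,
\begin{equation}\label{eq:samp}
\|Ta\|\le Cn^{-1/2}\big(\|a\|_2+\|\E[a\phi_n]\|\big).
\end{equation}
We use the small ball method \cite{Men}. Take $L=3\ell$. It suffices to bound $f=T\sP_La$, a polynomial of degree at most $L$. Hypercontractivity on the sphere \cite{Beckner} and the Paley--Zygmund inequality give $\int(1\wedge|f|/\|f\|)\,{\rm d}\P\ge c_1$.

Restrict to $\|a\|_2\le1$ and $\|f\|=A/\sqrt n$. These functions $f$ have Rademacher complexity at most $C/\sqrt n$. By contraction and bounded differences, the empirical means of $1\wedge|f|/\|f\|$ are uniformly within $C/A+o_P(1)$ of their expectations. For a large constant $A$ we get $n^{-1}\sum_i|f(x_i)|\ge c_1\|f\|/2$. By scaling, this holds whenever $\|f\|\ge A\|a\|_2/\sqrt n$. Finally, \eqref{eq:tail} gives $\|(f(x_i))_i\|\le\|\E[a\phi_n]\|+C\|a\|_2$. This proves \eqref{eq:samp}.

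\emph{Step 2. MOM.} Clearly $v_n\le C$, so $\E\|\xi\|^2\le Cn$. Let $\Pi$ project onto the span of the coordinates of $\phi_n$. We have $\<h,\phi^\perp\>=(1-\Pi)T^*h$, and $\|T(1-\Pi)\|\le Cn^{-1/2}$ by \eqref{eq:samp}. For a unit vector $v$, the variable $U=\<v,\xi\>$ therefore satisfies
\[
\|U\|_2\le C,\qquad U=\sqrt n\,T^*h+\<q,\phi_n\>\quad\text{for some }\|h\|\le1,\ q\in\R^n .
\]
Fix an even $k$ and take $L=3k\ell$. Gaussian hypercontractivity bounds $\|\sP_LU\|_k$. The variable $W=(1-\sP_L)T^*h$ has bounded moments by Minkowski's inequality, so $\|W\|_k^k\le\|W\|_2\|W\|_{2k-2}^{k-1}\le Cn^{-k/2}$. Then \eqref{eq:tail} gives $\|q\|\le C$, which controls the Gaussian term $\nu\<q,z\>$.

It remains to expand $\E(\sum_iq_i\sigma_{>L}(Z_i))^k$, where $\sigma_{>L}=\sum_{m>L}\mu_mh_m$. Terms in which every index is repeated contribute at most $C\|q\|^k$. Suppose $i$ appears once. The projection of $\bar x_i$ on the span of the other vectors in the term has norm $O(d^{-1/3})$. Hence the conditional mean of $\sigma_{>L}(Z_i)$ given the other variables has $L^2$ norm $O(d^{-L/3})$. Such terms contribute at most $Cn^{k/2}d^{-L/3}\le C$.

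\emph{Step 3. QUAD.} As functions of $w$, both $\phi_n$ and $\sqrt n\,\bar\phi$ are $C\sqrt{n/d}$-Lipschitz. Applying \eqref{eq:samp} to $a=\<K_n^{-1}q,\phi_n\>$ gives $\|\E[\bar\phi\psi^\sT]K_n^{-1/2}\|\le Cn^{-1/2}$. So $\xi$ is $C\sqrt{n/d}$-Lipschitz, and $\|\xi\|/\sqrt n$ has bounded moments. The Gaussian inequality $\|F-\E F\|_k\le C_k\big\|\,\|\nabla F\|\,\big\|_k$ bounds the left side of QUAD by $C_k\|A\|n/\sqrt d$, and $d\ge n^{1/\ell}$.

\emph{Step 4. The remaining claims.} Choose $m>3\ell$ with $\mu_m\ne0$. Projecting $\phi^\perp(x)$ on the $m$-th Hermite chaos gives $\E\phi^\perp(x)^2\ge\mu_m^2(1-2\sum_i\<\bar x,\bar x_i\>^{2m})$. Averaging over $x$ gives $v_n\ge c$.

Finally let $\nu>0$, $L=3\ell$, and $U=\<q,\phi_n\>$ with $\|U\|_2=1$. If $\|q\|\ge\sqrt\eta$, the noise gives $\Pr(|U|\le\eta)\le C\sqrt\eta$. Otherwise $\|U-\sP_LU\|_2\le C\sqrt\eta$. A Gaussian polynomial $V$ of degree at most $L$ satisfies $\Pr(|V|\le\eps\|V\|_2)\le CL\eps^{1/L}$ \cite{CW}. With Chebyshev's inequality at level $\eta^{1/4}$, this gives $\Pr(|U|\le\eta)\le C\eta^{1/(4L)}$. FEAT3 follows for small $\eta$ by a union bound.
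\end{proof}

\section{Proof of Theorem \ref{thm:main}: Reduction to the effective problem}\label{sec:proof}

Let $\Psi$ and $\Xi$ have columns $\psi_j=\psi(w_j)$ and $\xi_j=\xi(w_j)$. For $a\in\R^N$, put $|a|_k=(N^{-1}\sum_j|a_j|^k)^{1/k}$. We write $\eps_n$ for any deterministic scalar or vector of size $O(n^{-c})$. Since $\ha_N$ and $a_\alpha$ both interpolate,
\begin{equation}\label{eq:diff}
\hf_N-f_\alpha=\theta\Big(\frac1N\sum_j\ha_{N,j}\chi_j-\E[a_\alpha\chi]\Big).
\end{equation}
We use two auxiliary results, proved in Appendices \ref{app:rm} and \ref{app:loo}. The first concerns the feature matrix.

\begin{lemma}\label{lem:rm}
Assume MOM, QUAD and $\alpha\le1-c$. For each $D$, the following hold with probability $1-O(N^{-D})$, with constants that may depend on $D$.
\begin{itemize}
\item[(i)] $\|\Xi\|\le C\sqrt N$.
\item[(ii)] $\Psi\Psi^\sT\succeq cNI$, and this remains true after deleting any one column.
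\item[(iii)] If $\alpha\ge c$, then $|a|_2\le C(|a|_1+\|\Psi a/N\|)$ for all $a\in\R^N$.
\end{itemize}
\end{lemma}

The second solves a smoothed problem. Let $M=\log n$ and $\rho^M(x)=\inf_{x'}\{\rho(x')+M|x-x'|\}$. Rescale a fixed smooth even density to a density $\varphi$ supported in $[-M^{-2},M^{-2}]$, and put $\rho_n(x)=(\rho^M*\varphi)(x)+x^2/(2M)$. For large $n$,
\begin{equation}\label{eq:sandwich}
(c|x|-C)_+\le\rho^M(x)\le\rho_n(x)\le\rho(x)+\frac{1+x^2}M,\qquad |\rho_n'(0)|\le C .
\end{equation}
Moreover,
\begin{equation}\label{eq:slope}
\rho^M(x)\ne\rho(x)\quad\Longrightarrow\quad|\rho_n'(x)|\ge M/3 .
\end{equation}
Indeed, for such $x>0$ the slope of $\rho^M$ is $M$ on $[x,\infty)$ and at least $-C$ on $[-1,x]$. The case $x<0$ is symmetric.

In this section $s=(\rho_n')^{-1}$. The functions $s',1/s',s'',s'''$ are bounded by powers of $M$. Define
\[
\cL(\lambda')=\frac1N\sum_j\rho_n^*(\<\psi_j,\lambda'\>)+\frac{\|\lambda'\|^2}{2n^2}-\<b,\lambda'\>,\qquad\lambda=\arg\min\cL ,
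\]
and put $u_j=\<\psi_j,\lambda\>$, $a_j=s(u_j)$ and $\zeta=N^{-1}\sum_ja_j\chi_j$. Stationarity reads $\Psi a/N=b-n^{-2}\lambda$.

\begin{proposition}\label{prop:loo}
Under the assumptions of Theorem \ref{thm:main}, there are deterministic $\bl\in\R^n$, $\beta\ge0$ and $\gamma>0$, of size at most $n^{o(1)}$, with the following properties. Put $t_\star=\<\bl,\psi\>+\beta G$, and define $a_\star$ by $\rho_n'(a_\star)+\gamma a_\star=t_\star$. Then, for deterministic $h$,
\begin{gather}
\E[a_\star\psi]=b+\eps_n,\qquad\E[a_\star G]=\sqrt\alpha\|a_\star\|_2+\eps_n,\qquad\gamma\|a_\star\|_2=\sqrt\alpha\,\beta+\eps_n,\label{eq:E}\\
\frac1N\sum_j\rho_n(a_j)=\E\rho_n(a_\star)+o_P(1),\qquad\E(\rho-\rho^M)(a_1)=\E(\rho-\rho^M)(a_\star)+\eps_n,\label{eq:V}\\
\|\zeta-\E[a_\star\chi]\|^2=\|a_\star\|_2^2\,\frac{\E\|\chi\|^2}N+o_P(1),\qquad\<h,\zeta-\E[a_\star\chi]\>=o_P(\|h\|).\label{eq:Z}
\end{gather}
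\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Feasibility follows from Lemma \ref{lem:rm}(ii). Put $m_n=\E\rho_n(a_\star)$ and $u_\star=\rho_n'(a_\star)=t_\star-\gamma a_\star$. By \eqref{eq:E}, $\E[a_\star u_\star]=\<\bl,b\>+\eps_n$.

\emph{Step 1. Lower bound on $\cC_\alpha$.} Convexity of $\rho_n$ and \eqref{eq:sandwich} show that, for $\|a'\|_2\le C$,
\begin{equation}\label{eq:lagr}
\E\rho(a')\ge m_n+\<\bl,\E[a'\psi]-b\>+\beta\E[a'G]-\gamma\E[a_\star a']-o(1).
\end{equation}
If $a'$ is also in the cone, \eqref{eq:E} turns this into
\begin{equation}\label{eq:curv}
\E\rho(a')\ge m_n+\<\bl,\E[a'\psi]-b\>+\gamma\big(\|a_\star\|_2\|a'\|_2-\E[a_\star a']\big)-o(1).
\end{equation}
Taking $a'=a_\alpha$ gives $m_n\le\cC_\alpha+o(1)\le C$. Then $\|a_\star\|_2\le C$, by \eqref{eq:sandwich} and \eqref{eq:cone}.

\emph{Step 2. Upper bound on $\cC_\alpha$.} We first bound $T=\|t_\star\|_2=(\|\bl\|^2+\beta^2)^{1/2}$. By \eqref{eq:E}, $\|u_\star\|_2\ge(1-\sqrt\alpha)T-1$. Since $u_\star$ lies between $\rho_n'(0)$ and $t_\star$, we have $|u_\star|\le|t_\star|+C$, and MOM gives $\|u_\star\|_4\le C(T+1)$. By H\"older's inequality,
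\[
\|u_\star\|_1\ge\|u_\star\|_2^3/\|u_\star\|_4^2\ge cT-C .
\]
Also $\E\rho_n^*(u_\star)=\E[a_\star u_\star]-m_n\le T+1$, while $\rho_n^*(x)\ge A|x|-C(A)$ for every $A$. A large constant $A$ yields $T\le C$.

Thus $t_\star$ has bounded moments. Since $|a_\star|\le M(|t_\star|+C)$, GROW and \eqref{eq:slope} give
\begin{equation}\label{eq:trunc}
\E(\rho-\rho^M)(a_\star)\le CM^C\,\E\big[(1+|t_\star|)^C1_{|t_\star|\ge M/4}\big]=o(1).
\end{equation}
Consider $a^\sharp=a_\star+\<b-\E[a_\star\psi],\psi\>+\delta G$. Adding $\delta G$ increases the slack in the conic constraint by at least $(1-\sqrt\alpha)\delta$. So $a^\sharp$ is feasible for some $\delta=O(n^{-c})$. The local Lipschitz constant of $\rho$ grows polynomially, so $\E\rho(a^\sharp)=\E\rho(a_\star)+o(1)\le m_n+o(1)$. Hence $m_n=\cC_\alpha+o(1)$, and $a^\sharp$ is a near-minimizer of \eqref{eq:eff}.

\emph{Step 3. The finite problem.} The vector $\tilde a=a+n^{-2}\Psi^\sT(\Psi\Psi^\sT/N)^{-1}\lambda$ interpolates exactly. By \eqref{eq:basic} below, with high probability $\max_j|a_j|\le n^{o(1)}$ and $\max_j|\tilde a_j-a_j|\le1/n$. Therefore \eqref{eq:V}, \eqref{eq:trunc} and Markov's inequality give
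\[
\frac1N\sum_j\rho(\ha_{N,j})\le\frac1N\sum_j\rho(\tilde a_j)\le m_n+o_P(1).
\]
By GROW and Lemma \ref{lem:rm}(iii), $|\ha_N|_2$ and $|\tilde a|_2$ are at most a constant $C_1$ with high probability. Conversely, convexity gives
\[
\frac1N\sum_j\big[\rho_n(\ha_{N,j})-\rho_n(a_j)\big]\ge\<\lambda,\Psi(\ha_N-a)/N\>=n^{-2}\|\lambda\|^2\ge0 .
\]
Together with \eqref{eq:sandwich} and \eqref{eq:V}, this proves (a). It also shows that $\tilde a$ is a near-minimizer of \eqref{eq:fin}.

\emph{Step 4. Stability.} By \eqref{eq:diff}, \eqref{eq:Z} and Lemma \ref{lem:rm}(i), claim \eqref{eq:main} follows from
\begin{equation}\label{eq:stab}
|\ha_N-\tilde a|_2=o_P(1),\qquad\|\E[(a_\alpha-a_\star)\chi]\|=o(1),\qquad\|a_\alpha\|_2=\|a_\star\|_2+o(1).
\end{equation}
The midpoint of $a_\alpha$ and $a^\sharp$ is feasible, so their expected convexity gap is $o(1)$. Both are bounded in $L^2$, so STRICT forces $a_\alpha-a^\sharp\to0$ in probability and hence in $L^{3/2}$. MOM now gives the second claim in \eqref{eq:stab}. The third follows from $\sqrt\alpha\|a_\alpha\|_2=\E[a_\alpha G]=\E[a_\star G]+o(1)$. The same midpoint argument gives $|\ha_N-\tilde a|_1=o_P(1)$. Since $\Psi(\ha_N-\tilde a)=0$, Lemma \ref{lem:rm}(iii) gives the first claim.
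\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{Beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem{Bosch} D. Bosch, A. Panahi, A. \"Ozcelikkale, D. Dubhashi. Random features model with general convex regularization: a fine grained analysis with precise asymptotic learning curves. arXiv:2204.02678.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem{CMM} M. Celentano, T. Misiakiewicz, A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.
\bibitem{CLW} H. Chen, J. Long, L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.
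\bibitem{DLM} L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 2018.
\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{GLPT} O. Gu\'edon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.}, 2017. arXiv:1509.02322.
\bibitem{HL} H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. arXiv:2009.07669.
\bibitem{Jacot} A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. arXiv:2002.08404.
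\bibitem{LS} T. Liang, P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. \emph{Ann. Statist.}, 2022.
\bibitem{Louart} C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.
\bibitem{MMM} S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.
\bibitem{MM} S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and double descent curve. arXiv:1908.05355.
\bibitem{Men} S. Mendelson. Learning without concentration. \emph{J. ACM}, 2015.
\bibitem{Miolane} L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 2021.
\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 2016.
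\bibitem{RR} A. Rahimi, B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Wen} G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
\bibitem{YLTL} C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\appendix

\section{The feature matrix: Proof of Lemma \ref{lem:rm}}\label{app:rm}

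We use two known results. Let $X_1,\dots,X_N$ be i.i.d.\ vectors with $\|\<v,X_1\>\|_k\le C_k\|v\|$ for all $v,k$, and let $M_*=\max_j\|X_j\|$.

First, for each $D$ and $m\le N$, with probability $1-O(N^{-D})$, every $m$-sparse unit vector $a$ satisfies
\begin{equation}\label{eq:GLPT}
\Big|\,\Big\|\sum_ja_jX_j\Big\|^2-\sum_ja_j^2\|X_j\|^2\Big|\le C\big(M_*^2/N+(mN)^{1/4}M_*+(mN)^{1/2}\big).
\end{equation}
This is \cite[Theorem 2.1]{GLPT} with, in the notation of that paper, $p$ large, $\sigma=p/4$, $\lambda=p$ and $t=N^{1/4}$. The constants are dimension-free, so the bound holds in Hilbert space.

Second, if the $X_j$ are isotropic in dimension at most $c_0N$, then $\sum_jX_jX_j^\sT\succeq NI/2$ with probability at least $1-2e^{-c_0N}$. Here $c_0$ depends only on $C_4$ \cite{Oli}.

By QUAD and Markov's inequality, with probability $1-O(N^{-D})$ all $\|\xi_j\|^2$ and $\|\psi_j\|^2$ are within $o(N)$ of their means. Then \eqref{eq:GLPT} with $m=N$ gives (i).

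For (iii), take $m=\lfloor c_1N\rfloor$ with $c_1$ small. By \eqref{eq:GLPT}, $\|\Psi a\|^2\ge n\|a\|^2/2$ for $m$-sparse $a$. Split a general vector as $a'+a''$, where $a'$ keeps its $m$ largest entries in absolute value. Then $\max_j|a_j''|\le C|a|_1$. By (i), $c|a'|_2\le\|\Psi a'/N\|\le\|\Psi a/N\|+C|a''|_2$. This proves (iii).

For (ii), we may assume $\alpha\ge c_0$. Fix $t>0$, and put $\hat\Sigma=n^{-1}\sum_{j\le n}\psi_j\psi_j^\sT$ and $m_t=n^{-1}\tr(\hat\Sigma+t)^{-1}$. The Sherman--Morrison formula gives
\[
tm_t=\frac1n\sum_{j\le n}\frac1{1+q_j},\qquad q_j=\frac1n\psi_j^\sT\big(\hat\Sigma-\psi_j\psi_j^\sT/n+t\big)^{-1}\psi_j .
\]
By QUAD, $\max_j|q_j-m_t|=o(1)$ with probability $1-O(N^{-D})$. So $tm_t^2\le1+o(1)$. The span $V$ of the eigenvectors of $\hat\Sigma$ with eigenvalue at most $t$ therefore has dimension at most $2tm_tn\le3\sqrt t\,n$.

Choose $t$ so that $3\sqrt t\,n\le c_0(N-n)$. Apply the second result to the projections on $V$ of the other $N-n$ columns, which are independent of $V$. For $v=v_1+v_2\in V\oplus V^\perp$ we obtain
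\[
N^{-1/2}\|\Psi^\sT v\|\ge\max\{c\|v_2\|,\ c\|v_1\|-C\|v_2\|\}\ge c'\|v\| .
\]
The same argument with $N-1$ columns, and a union bound, complete the proof.\qed

\section{The smoothed problem: Proof of Proposition \ref{prop:loo}}\label{app:loo}

Write $X\prec z$, or $X=O_\prec(z)$, if the norm of $X$ is at most $C_{k,\eps}n^\eps z$ in $L^k$ for all $k$ and $\eps>0$, uniformly in all indices. This relation is preserved by sums, products, conditional expectations and maxima over polynomially many indices. Because of the ridge term in $\cL$, all variables below have $L^k$ norms at most $C_kn^C$. The exceptional events of Lemma \ref{lem:rm} can therefore be ignored.

Burkholder's inequality for the Doob martingale gives the following principle:
\begin{equation}\label{eq:ES}
\text{if $X-X^j\prec n^{-1}$ for all $j$, with $X^j$ not depending on $w_j$, then $X-\E X\prec n^{-1/2}$.}
\end{equation}

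\subsection{Removing one feature}

A superscript $j$ denotes the quantity obtained by deleting feature $j$, keeping the factor $1/N$. Put
\[
\Theta=(\lambda,\zeta),\qquad R=\nabla^2\cL(\lambda)^{-1},\qquad R^j=\nabla^2\cL^j(\lambda^j)^{-1},\qquad t_j=\<\psi_j,\lambda^j\>.
\]
We choose $\bl=\E\lambda$, $\beta^2=\E\|\lambda-\bl\|^2$ and $\gamma=\E\,\tr R/N$.

By Lemma \ref{lem:rm}, the inverse Hessians of $\cL$ and $\cL^j$ are $O_\prec(1)$ uniformly on $\R^n$, and $\|\Xi\|\prec\sqrt N$. Hence $\Theta,\Theta^j\prec1$, and $t_j\prec1$ by MOM. Since $\nabla\cL^j(\lambda)=-a_j\psi_j/N$, monotonicity of $\nabla\cL^j$ gives $a_j(u_j-t_j)\le0$. As $a_j$ has the sign of $u_j-\rho_n'(0)$, the number $u_j$ lies between $\rho_n'(0)$ and $t_j$. Thus
\begin{equation}\label{eq:basic}
\lambda,\ \zeta,\ u_j,\ a_j\prec1 .
\end{equation}

Let $\tilde\lambda=\lambda^j-a_jR^j\psi_j/N$. By MOM, $\<\psi_k,\tilde\lambda-\lambda^j\>\prec n^{-1/2}$ for $k\ne j$. A Taylor expansion of $s$ gives
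\[
\nabla\cL^j(\tilde\lambda)=-\frac{a_j\psi_j}N+\frac1N\sum_{k\ne j}e_k\psi_k,\qquad e_k\prec n^{-1}.
\]
The last term is $O_\prec(n^{-1})$, so $\lambda-\tilde\lambda\prec n^{-1}$. In particular $u_k-u_k^j\prec n^{-1/2}$ for $k\ne j$. Expanding $s$ again in the definition of $\zeta$, we obtain
\begin{equation}\label{eq:loo}
\Theta-\Theta^j=\frac{a_j}N\big(-R^j\psi_j,\ \chi_j-B^j\psi_j\big)+O_\prec(n^{-1}),\qquad B^j=\frac1N\sum_{k\ne j}s'(u_k^j)\chi_k\psi_k^\sT R^j\prec1 .
\end{equation}
Consequently, for any $v\prec1$ that does not depend on $w_j$,
\begin{equation}\label{eq:incr}
\Theta-\Theta^j\prec n^{-1/2},\qquad\<v,\Theta-\Theta^j\>\prec n^{-1}.
\end{equation}
By \eqref{eq:ES}, bounded linear and quadratic forms in $\Theta-\E\Theta$ are within $O_\prec(n^{-1/2})$ of their means.

We next show that $\tr R/N$ concentrates. Let $D=\nabla^2\cL^j(\lambda)-\nabla^2\cL^j(\lambda^j)\prec n^{-1/2}$, and
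\[
\tilde R^j=\nabla^2\cL^j(\lambda)^{-1}=R^j-R^jDR^j+O_\prec(n^{-1}).
\]
The matrix $R-\tilde R^j$ has rank one, so its trace is $O_\prec(1)$. Expanding $s'$ gives
\[
\frac1N\tr(R^jDR^j)=\<v,\lambda-\lambda^j\>+O_\prec(n^{-1}),\qquad v=\frac1{N^2}\sum_{k\ne j}s''(u_k^j)\|R^j\psi_k\|^2\psi_k\prec1 .
\]
Now \eqref{eq:incr} and \eqref{eq:ES} give $\tr R/N-\gamma\prec n^{-1/2}$. By QUAD, both $\psi_j^\sT R^j\psi_j/N$ and $\gamma_j:=\psi_j^\sT\tilde R^j\psi_j/N$ equal $\gamma+O_\prec(n^{-c})$.

Let $S$ be the inverse of $x\mapsto\rho_n'(x)+\gamma x$. It is $M$-Lipschitz, and $a_\star=S(t_\star)$. Pair \eqref{eq:loo} with $\psi_j$ and with $\chi_j$, and use QUAD and $\E[\chi\psi^\sT]=0$. Up to errors $O_\prec(n^{-c})$, we get
\begin{equation}\label{eq:cavity}
u_j=t_j-\gamma a_j,\qquad a_j=S(t_j),\qquad\<\chi_j,\zeta-\zeta^j\>=a_j\,\E\|\chi\|^2/N .
\end{equation}

\subsection{Gaussian fluctuations}

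\begin{lemma}\label{lem:clt}
Let $F(w,x)$ be locally Lipschitz in $x\in\R^2$, with $|F|+\|\nabla_xF\|\le K(w)(1+\|x\|)^C$ and $K\prec1$. Then
\[
\E F\big(w_1,\<\psi_1,\lambda^1-\bl\>,\<\chi_1,\zeta^1-\E\zeta\>\big)=\E F(w,\beta G,\beta'G')+\eps_n ,
\]
where $G'$ is another independent standard Gaussian and $\beta'\prec1$ is deterministic. The error is uniform over $F$ satisfying these bounds.
\end{lemma}
\begin{proof}
Let $w_0$ be a new weight. We may replace $w_1$ by $w_0$ without changing the law. By \eqref{eq:incr} and MOM, we may then replace $\Theta^1$ by $\Theta$.

Let $\E_k$ condition on $w_1,\dots,w_k$. Put $\Lambda_k=\E_k\Theta-\E\Theta$ and
\[
d_k=\Lambda_k-\Lambda_{k-1}=(\E_k-\E_{k-1})(\Theta-\Theta^k),\qquad\Sigma_k=\E_{k-1}[d_k\otimes d_k],\qquad\Sigma=\sum_k\Sigma_k .
\]
By \eqref{eq:incr}, $d_k\prec n^{-1/2}$, and $\<v,d_k\>\prec n^{-1}$ for any $v\prec1$ determined by $w_1,\dots,w_{k-1}$. Taking for $v$ a top eigenvector of $\Sigma_k$ gives $\Sigma_k\prec n^{-2}$. So $\Sigma\prec n^{-1}$.

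For a deterministic self-adjoint $A$ with $\|A\|\le C$, the difference $\<\Lambda_N,A\Lambda_N\>-\tr(A\Sigma)$ is the sum of the martingale differences
\[
2\<A\Lambda_{k-1},d_k\>+\<d_k,Ad_k\>-\tr(A\Sigma_k)\prec n^{-1}.
\]
Since the quadratic form concentrates, $\tr(A\Sigma)=\E\<\Lambda_N,A\Lambda_N\>+O_\prec(n^{-1/2})$.

Given $w_0$, the sequence $X_k=(\<(\psi_0,0),\Lambda_k\>,\<(0,\chi_0),\Lambda_k\>)$ is a martingale in $\R^2$. Its increments are $O_\prec(n^{-1/2})$ by MOM. Let $V_k$ be its predictable covariance. The entries of $V_N$ are quadratic forms in $\xi_0$ with norm at most $\|\Sigma\|$. QUAD and the preceding paragraph give
\[
V_N={\rm diag}(\beta^2,\beta'^2)+O_\prec(n^{-c}),\qquad\beta'^2=\E\<\chi_0,\zeta-\E\zeta\>^2 .
\]
The off-diagonal entry vanishes because $\E[\chi\psi^\sT]=0$.

We finish with Lindeberg's argument. Cut $F$ off at radius $n^\eps$, for a small fixed $\eps$, and mollify it in $x$ at scale $n^{-1/8}$. This changes both expectations by $\eps_n$, and the third derivatives are now at most $CK(w)n^{1/4+C\eps}$. Put $\Gamma={\rm diag}(\beta^2,\beta'^2)+n^{-c/2}I$. Stop the martingale just before the first $k$ with $V_k\not\preceq\Gamma$. This changes it with probability $O(n^{-D})$ for every $D$.

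For an independent standard Gaussian $\mathbf G\in\R^2$, consider
\[
\E F\big(w_0,X_k+(\Gamma-V_k)^{1/2}\mathbf G\big).
\]
Passing from $k-1$ to $k$ replaces a Gaussian increment by a martingale increment with the same conditional covariance. By Taylor's formula, the total change is $O_\prec(n\cdot n^{-3/2}\cdot n^{1/4+C\eps})$. The values at $k=0$ and $k=N$ are within $\eps_n$ of the two sides of the claim.
\end{proof}

\subsection{Closing the equations}

We repeatedly use exchangeability, \eqref{eq:cavity} and Lemma \ref{lem:clt}. Testing against unit vectors gives $\E[a_1\xi_1]=\E[a_\star\xi]+\eps_n$. By stationarity, this proves the first equation of \eqref{eq:E}. It also gives $\E\zeta=\E[a_\star\chi]+\eps_n$.

By the Sherman--Morrison formula,
\[
\alpha=\frac1N\tr\big(R\,\nabla^2\cL(\lambda)\big)=\frac1N\sum_j\frac{\gamma_j}{\rho_n''(a_j)+\gamma_j}+O_\prec(n^{-2}).
\]
Taking expectations gives $\alpha=\gamma\,\E S'(t_\star)+\eps_n$. In particular $\gamma\ge c/M$. Gaussian integration by parts yields $\E[a_\star G]=\beta\,\E S'(t_\star)=\alpha\beta/\gamma+\eps_n$. Stationarity also gives
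\[
\E[a_1\<\psi_1,\lambda-\bl\>]=\E\<b-n^{-2}\lambda,\lambda-\bl\>=\eps_n ,
\]
that is, $\beta\E[a_\star G]=\gamma\|a_\star\|_2^2+\eps_n$. Hence $\|a_\star\|_2=\sqrt\alpha\beta/\gamma+\eps_n$, which proves the rest of \eqref{eq:E}.

Next, $N^{-1}\sum_j\rho_n(a_j)=-\min\cL-\|\lambda\|^2/(2n^2)$. This concentrates by \eqref{eq:ES}, because
\[
\rho_n^*(u_j)\le N(\min\cL-\min\cL^j)\le\rho_n^*(t_j).
\]
Lemma \ref{lem:clt} evaluates $\E\rho_n(a_1)$ and $\E(\rho-\rho^M)(a_1)$, and \eqref{eq:V} follows. Finally,
\[
\E\|\zeta-\E\zeta\|^2=\E[a_1\<\chi_1,\zeta-\E\zeta\>]=\beta'\E[a_\star G']+\|a_\star\|_2^2\,\frac{\E\|\chi\|^2}N+\eps_n ,
\]
and $\E[a_\star G']=0$. Concentration of linear and quadratic forms in $\zeta-\E\zeta$ gives \eqref{eq:Z}.\qed

\section{Proof of Theorem \ref{thm:l1}: Stability for the $\cF_1$ norm}

Steps 1--3 of Section \ref{sec:proof} apply, so it suffices to prove \eqref{eq:stab}. By \eqref{eq:cone} and Lemma \ref{lem:eff}, $\cC_\alpha\ge c$.

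\emph{Step 1. The multiplier $\gamma$ is bounded below.} Let $\pi(x)=x1_{|x|\ge A}/\E[G^21_{|G|\ge A}]$, and put $a^\circ=\nu^{-1}\|y\|\,\pi(\<y,z\>/\|y\|)$. Then
\[
\E[a^\circ\phi_n]=y,\qquad\E[a^\circ G]=0,\qquad\|a^\circ\|_1\le C/A,\qquad\|a^\circ\|_2\le C(A).
\]
Choose $A$ so that $\|a^\circ\|_1\le\cC_\alpha/2$. Inequality \eqref{eq:lagr} with $a'=a^\circ$ forces $\gamma\ge c$.

\emph{Step 2. Perturbing the labels increases the value.} Fix $t\in[0,C_1]$, and let $z_0\sim\normal(0,I_n)$ be independent of everything else. Put $y_t=y-\nu tz_0/\sqrt N$, and write $K_n^{-1/2}y_t=b+te$. We have $K_n\succeq\nu^2I$ and $\tr K_n^{-1}\ge n^2/\tr K_n\ge cn$. So $c\le\|e\|\le C$ with high probability, while $\<b,e\>$ and $\<\bl,e\>$ are $o_P(1)$.

Given $z_0$, let $a'$ solve \eqref{eq:eff} for the labels $y_t$, and put $\varrho=\|a'\|_2/\|a_\star\|_2\asymp1$. By \eqref{eq:curv} and Bessel's inequality,
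\[
\|a'\|_1-\cC_\alpha\ge c\|a'-\varrho a_\star\|_2^2-o_P(1)\ge c\big((1-\varrho)^2+t^2\big)-o_P(1).
\]
At $t=0$ this gives $\|a_\alpha-a_\star\|_2=o(1)$, and hence the last two claims in \eqref{eq:stab}.

Let $\Phi=\bar\Phi+\nu Z$ have columns $\phi_n(w_j)$. From now on $a$ denotes a generic vector in $\R^N$. By Lemma \ref{lem:rm}(ii), $a$ is within $C\|y_t-\Phi a/N\|$ of an interpolant of $y_t$ in the norm $|\cdot|_2$. Apply Theorem \ref{thm:main}(a) to $y_t$, conditionally on $z_0$. For any large enough constant $L$, we get
\begin{equation}\label{eq:pen}
\min_a\big\{|a|_1+L\|y_t-\Phi a/N\|\big\}\ge\cC_\alpha+ct^2-o_P(1).
\end{equation}

\emph{Step 3. Gaussian comparison.} We use the following theorem \cite{Gordon}, \cite[Theorem 3]{TOH}. Let $Z,g,h$ have independent standard Gaussian entries, let $F$ be continuous, and let $a,v$ range over compact sets. Put
\[
U=\min_a\max_v\{v^\sT Za+F(a,v)\},\qquad U'=\min_a\max_v\{\|a\|\<h,v\>+\|v\|\<g,a\>+F(a,v)\}.
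\]
Then $\Pr(U<x)\le2\Pr(U'\le x)$ for all $x$. If the sets are convex and $F$ is convex-concave, then also $\Pr(U>x)\le2\Pr(U'\ge x)$.

We apply it, given $\bar\Phi$, to the objective in \eqref{eq:pen} on compact subsets of $\{|a|_2\le C_1\}$. The Gaussian matrix is $[Z,z_0]$, acting on $(a,t\sqrt N)$, and $\|v\|\le L$. Up to $o_P(1)$, the comparison objective is $\cJ_L(a,(|a|_2^2+t^2)^{1/2})$, where
\[
\cJ_L(a,r)=|a|_1+L\Big(\Big\|y-\frac{\bar\Phi a}N-\frac{\nu rh}{\sqrt N}\Big\|-\frac{\nu\<g,a\>}N\Big)_+ .
\]
The function $\cJ_L$ is jointly convex in $(a,r)$. Both optimal values are $CN^{-1/2}$-Lipschitz in the Gaussian variables, so they concentrate. Thus $U'\le U+o_P(1)$ on any such set, and $U'=U+o_P(1)$ on the whole ball.

Use the latter with \eqref{eq:pen} on a grid of values of $t$. Since the comparison value is $O_P(1)$-Lipschitz in $t$, we obtain
\begin{equation}\label{eq:AO}
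\cJ_L(a,r)\ge\cC_\alpha+c(r^2-|a|_2^2)-o_P(1)\qquad\text{uniformly over }|a|_2\le r\le C_1 .
\end{equation}

\emph{Step 4. All near-minimizers have the same norm.} Suppose that $a^{(1)},a^{(2)}$ have norms $r_i=|a^{(i)}|_2\le C_1$ and satisfy $\cJ_{2L}(a^{(i)},r_i)\le\cC_\alpha+o_P(1)$. Comparison with \eqref{eq:AO} shows that their penalty terms are $o_P(1)$, and that $|a^{(i)}|_1=\cC_\alpha+o_P(1)$. Convexity and \eqref{eq:AO} at the midpoint give
\[
|r_2a^{(1)}-r_1a^{(2)}|_2^2=r_1r_2\big((r_1+r_2)^2-|a^{(1)}+a^{(2)}|_2^2\big)=o_P(1).
\]
Comparing $\ell_1$ norms yields $|r_1-r_2|\,\cC_\alpha=o_P(1)$.

Now cover $[0,C_1]$ by finitely many closed intervals $I$ of length $\eps$. Use $U'\le U+o_P(1)$, with $t=0$ and constant $2L$, on each shell $\{|a|_2\in I\}$. If a shell contains an interpolant of cost $\cC_\alpha+o_P(1)$, then it contains a vector as in the preceding paragraph. Hence the norms of any two such interpolants differ by at most $2\eps+o_P(1)$, and $\eps$ is arbitrary. Apply this to $\ha_N$, $\tilde a$ and their midpoint. The parallelogram law gives $|\ha_N-\tilde a|_2=o_P(1)$.\qed

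\section{Proof of Theorem \ref{thm:wide}: Widths much larger than the sample size}

Until the last step we use only MOM, the bounds $\E\|\xi\|^k\le C_kn^{k/2}$, Lemma \ref{lem:rm}(i)--(ii), and FEAT3 where indicated. The first three also hold under FEAT1, with $\theta=1$. Indeed, $\|\chi\|$ then has bounded moments by Minkowski's inequality, and $\max_j\|\xi_j\|^2\le CN$ with probability $1-O(N^{-D})$. For $\alpha\to0$, this bound was the only use of QUAD in Lemma \ref{lem:rm}.

Now let $s(x)={\rm sign}(x)|x|^{Q-1}$ and $m_N(\lambda)=N^{-1}\sum_j\psi_js(\<\psi_j,\lambda\>)$. By duality,
\[
\ha=s(u),\quad u=\<\psi,\hl\>,\qquad\ha_{N,j}=s(\<\psi_j,\hl_N\>),\qquad\E m_N(\hl)=b=m_N(\hl_N).
\]
From $\|\hl\|^Q\le\E|u|^Q=\<b,\hl\>$ and $1=\E[s(u)\<b,\psi\>]\le C\|\hl\|^{Q-1}$, we get $c\le\|\hl\|\le1$. We will use
\begin{equation}\label{eq:mono}
\frac{s(x)-s(x')}{x-x'}\asymp(|x|+|x'|)^{Q-2}.
\end{equation}

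\emph{Step 1. Stability.} Let $\hl_N^j$ be the dual solution without feature $j$. Lemma \ref{lem:rm}(ii) gives $c\|\hl_N^j\|^Q\le\<b,\hl^j_N\>$, so $\max_j\|\hl_N^j\|\le C$ with high probability. The monotonicity argument before \eqref{eq:basic} gives $|\<\psi_j,\hl_N\>|\le|\<\psi_j,\hl_N^j\>|$. By MOM, $|\Psi^\sT\hl_N|_k=O_P(1)$ for every $k$.

Suppose that $\lambda'$ has the same property. By \eqref{eq:mono}, $|s(x)-s(x')|\le C(|x|+|x'|)^{Q-2+\eps}|x-x'|^{1-\eps}$. H\"older's inequality and Lemma \ref{lem:rm}(i) then give, for every $\eps\in(0,1)$,
\begin{equation}\label{eq:holder}
\Big\|\frac{\hf_N-\hf}\theta-\Big(\frac1N\sum_js(\<\psi_j,\lambda'\>)\chi_j-\E[\ha\chi]\Big)\Big\|\le O_P(1)\,\|\hl_N-\lambda'\|^{1-\eps}.
\end{equation}

Put $u_j=\<\psi_j,\hl\>$, $r_j=b-s(u_j)\psi_j$ and $r=N^{-1}\sum_jr_j$. The average $N^{-1}\sum_js(u_j)\xi_j$ is within $O_P(\sqrt\alpha)$ of its mean. In particular $\|r\|=O_P(\sqrt\alpha)$. By \eqref{eq:mono} and Lemma \ref{lem:rm}(ii), $c\|\hl_N-\hl\|^Q\le\<r,\hl_N-\hl\>$. So $\|\hl_N-\hl\|=o_P(1)$, and \eqref{eq:holder} with $\lambda'=\hl$ proves (a).

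\emph{Step 2. One Newton step.} Assume FEAT3. Let $T=\E[s'(u)\xi\psi^\sT]$, with blocks $H=\E[s'(u)\psi\psi^\sT]$ and $T_\chi=\E[s'(u)\chi\psi^\sT]$. Then $\|T\|\le C$ and $H\succeq cI$. Put $\Delta=H^{-1}r$ and $\lambda'=\hl+\Delta$.

In $\<\psi_j,\Delta\>$, the term $r_j$ contributes $O(\alpha)$ in every $L^k$. Given $w_j$, the other terms are independent and centered. Hence $\|\<\psi_j,\Delta\>\|_k\le C_k\sqrt\alpha$. The function $s'$ is locally H\"older with exponent $2\kappa_p-1$ and polynomially growing constant. So
\[
e_j=s(\<\psi_j,\lambda'\>)-s(u_j)-s'(u_j)\<\psi_j,\Delta\>\qquad\text{satisfies}\qquad|e|_2=O_P(\alpha^{\kappa_p}).
\]

Let $W_j=s'(u_j)\xi_j\psi_j^\sT-T$. We claim that $N^{-2}\sum_{j,k}W_jH^{-1}r_k=O_P(\alpha)$. The terms with $j\ne k$ form a degenerate U-statistic, with second moment at most $CN^{-2}\E\|W_1\|_{\rm HS}^2\le C\alpha^2$. Each diagonal term has mean of norm $O(n)$, as one sees by testing against a unit vector, and second moment $O(n^3)$. So the diagonal contributes $O_P(\alpha+\alpha^{3/2})$, and the claim follows. We conclude that
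\begin{equation}\label{eq:lin}
\frac1N\sum_js(\<\psi_j,\lambda'\>)\xi_j=\frac1N\sum_js(u_j)\xi_j+TH^{-1}r+O_P(\alpha^{\kappa_p}).
\end{equation}
The first block of this equation says that $m_N(\lambda')=b+O_P(\alpha^{\kappa_p})$.

The events in FEAT3 are Boolean combinations of four halfspaces, so they form a class of VC dimension $O(n)$. Since $\alpha\to0$, with high probability each contains a fraction at least $c/2$ of the $\psi_j$. As $\|\lambda'\|\ge c$, \eqref{eq:mono} gives
\[
\<m_N(\hl_N)-m_N(\lambda'),\hl_N-\lambda'\>\ge c\|\hl_N-\lambda'\|^2 .
\]
Thus $\|\hl_N-\lambda'\|=O_P(\alpha^{\kappa_p})$. Combine \eqref{eq:holder} with the second block of \eqref{eq:lin}. For every $\kappa<\kappa_p$,
\begin{equation}\label{eq:bahadur}
\frac{\hf_N-\hf}\theta=\frac1N\sum_j(Y_j-\E Y)+O_P(\alpha^\kappa),\qquad Y=\ha\,(\chi-B\psi),\quad B=T_\chi H^{-1}.
\end{equation}

\emph{Step 3. The leading term.} Under FEAT1, Bessel's inequality gives $\|T_\chi\|_{\rm HS}^2\le\E[s'(u)^2\|\chi\|^2]\le C$. Then $\E\|Y\|^2\le C$, and \eqref{eq:bahadur} proves (c).

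Under MOM and QUAD, we have $\|\E[Y\otimes Y]\|\le C$ and $\E\|Y\|^4\le Cn^2$. Separating the diagonal from the off-diagonal terms gives
\[
\frac1N\Big\|\sum_j(Y_j-\E Y)\Big\|^2=\E\|Y\|^2+O_P(\sqrt n).
\]
By QUAD and $\E[\chi\psi^\sT]=0$,
\[
\E\|Y\|^2=\|\ha\|_2^2\big(\E\|\chi\|^2+\|B\|_{\rm HS}^2\big)+O(n^{1-c}),\qquad\|T_\chi\|_{\rm HS}^2=\E[s'(u)\<\chi,T_\chi\psi\>]=O(n^{1-c}).
\]
So the leading term in \eqref{eq:bahadur} has squared norm $\|\ha\|_2^2v_n/(N\theta^2)+o_P(\alpha)$. Taking $\kappa>1/2$ proves (b).\qed

\end{document}
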